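# The Cost of Discovering Cluster Equivalences in Hierarchy-Based Meta-Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hierarchical environments often contain many copies of a few clusters, and a learner that is told which clusters are copies can share data among them. Chua, Lei and Lee (2021) asked whether such equivalences can be learned sample-efficiently. We determine how much unknown equivalences reduce the cost of their hierarchy oracle. Suppose that $S$ states with $A$ actions form clusters of size $n$, which fall into $k\ge2$ classes. Up to logarithmic and horizon factors, an $\epsilon$-suboptimal oracle costs $\Theta((kn^2A+SA\sqrt n)/\epsilon^2)$ queries, compared with $\Theta(SAn/\epsilon^2)$ without equivalences. The saving is thus at most $\sqrt n$, however many copies there are. This limit is attained without knowing the clusters, the classes, or the bijections between clusters. We also find the optimal rate for approximate equivalences, where the saving vanishes as the approximation error approaches $\epsilon$.

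## 1 Introduction

Repetition is one of the main reasons to expect hierarchy to help in reinforcement learning (RL). An environment may have many rooms but only a few kinds of room, and a skill learned in one room transfers to its copies. Wen et al. (2020) made this precise with regret bounds that scale with the number of distinct clusters. Their learner is given the equivalences.

Chua et al. (2021) study the discovery of hierarchies. Their meta-training procedure finds the exits between clusters and builds a *hierarchy oracle*, which solves any planning problem posed inside a cluster. The oracle contributes $S^2A/\epsilon^2+S^4A/\epsilon$ to their query complexity. They close by asking for sample-efficient ways to learn cluster equivalences. One might hope that the oracle would then cost about as much as learning one cluster of each kind.

We show that this is impossible, and we identify the best achievable rate. We make three contributions:

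1. **A limit on the value of equivalences.** With clusters of size $n$, every learner pays order $\sqrt n/\epsilon^2$ for each state-action pair, even when there are only two classes. For a bounded number of actions, this remains true when every cluster is an exact copy of one *known* template.

2. **An algorithm attaining the limit.** The algorithm is told neither the clusters nor the equivalences, and it needs no separation between classes. Searching over the $n!$ possible bijections for each cluster costs only logarithmic factors in samples, although it takes exponential time.

3. **The optimal rate under approximate equivalence.** If copies agree to within $\xi\le\epsilon$, the cost per pair becomes $(\sqrt n+n\xi+n\xi^2/\epsilon^2)/\epsilon^2$. At $\xi=\epsilon$, this is the cost of learning every cluster separately.

## 2 Related Work

Most guarantees for repeated structure assume that the structure is given. Besides Wen et al. (2020), Mazouz et al. (2026) analyze quotients by a symmetry group, and Asadi et al. (2019) bound regret under known state-action equivalences. Asadi et al. also recover unknown classes under a separation condition, using a number of samples per pair that is linear in the number of states. Brunskill and Li (2013) and Sun et al. (2021) likewise group tasks or transition laws after estimating them. We are not aware of an earlier minimax rate for unknown cluster equivalences.

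Building a hierarchy oracle is a form of reward-free exploration, whose unstructured complexity is $\tilde\Theta(S^2A/\epsilon^2)$ up to horizon factors (Jin et al., 2020; Ménard et al., 2021; Ridel and Cohen, 2026). Our term $kn^2A$ is essentially the lower bound of Jin et al., applied once per class. Our sampling routine combines the per-pair demands of Tarbouriech et al. (2021) with the staged updates of Zhang, Zhou and Ji (2020). Matching accuracy to reachability also appears in Wagenmaker et al. (2022).

The cost per pair comes from distribution testing. Our lower bounds use the construction of Paninski (2008) and the tolerant testing bound of Canonne et al. (2022). Our algorithm borrows from Acharya et al. (2015) the idea of learning in a $\chi^2$-type distance and then testing. Closest to it is the work of Kumar et al. (2025), who use testers to divide distributions into two groups. They sample directly and have a common labeled domain. In our setting the labels must also be matched, and samples come from trajectories of an unknown MDP.

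## 3 Notation

We write $[m]=\{1,\dots,m\}$. The notation $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in all parameters. For a bijection $\psi$ and a distribution $p$, the image of $p$ under $\psi$ is $\psi_*p$. We denote a state-action pair by a single index, $i=(s,a)$.

## 4 Setting

We use the model of Chua et al. (2021). Tasks $\mathcal M_1,\dots,\mathcal M_T$ share $S$ states, $A$ actions, a horizon $H$ and an initial state $s_0$. Their dynamics are stationary.

**Definition 1 (Latent hierarchy).** The states are partitioned into *clusters*. Some states are *entrances*, and some state-action pairs are *exits*. An exit leads to entrances, and its law differs between some two tasks. Every other pair $i$ is *interior*: it has the same law $p_i$ in all tasks, and $p_i$ is supported on the cluster of $i$.

Each cluster has at most $n$ states. As in Chua et al., entrances are *$\rho$-significant*: in every task, each entrance is visited within the horizon with probability at least $\rho$ under some policy.

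**Definition 2 (Hierarchy oracle).** An oracle input consists of an entrance, an assignment of one of two terminal states to each exit, a reward function with values in $[0,1]$, and a horizon $\tilde H\le H$. It defines an MDP that starts at the entrance, follows $p_i$ on interior pairs, and terminates at exits. An *$\epsilon$-oracle* maps every input to an $\epsilon$-optimal policy for this MDP.

We adapt the equivalences of Wen et al. (2020) to this model and allow an error.

**Definition 3 (Cluster equivalence).** Two clusters are *$\xi$-equivalent* if there is a bijection $\psi$ between them that preserves entrances and exits and satisfies
$$\|\psi_*p_{(s,a)}-p_{(\psi(s),a)}\|_1\le\xi\quad\text{for every interior pair }(s,a).$$
A hierarchy has *$k$ classes with tolerance $\xi$* if its clusters can be divided into at most $k$ groups whose members are pairwise $\xi$-equivalent.

**Example 1 (Rooms).** A building whose rooms follow $k$ floor plans has $k$ classes. Small differences in slip probabilities give a positive tolerance. If rooms are also rotated or reflected, the bijections must be allowed to rename actions. We cover this variant as well.

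**Query model.** The learner runs trajectories from $s_0$ in any task, may reset at any time, and pays one query per timestep. It *succeeds* if it outputs an $\epsilon$-oracle. To isolate the cost of the oracle, we give the learner the set of exits and the parameters $n,k,\xi,\rho$. We therefore do not impose the assumptions that Chua et al. use for exit detection.

Our rates are expressed through
$$\Lambda(\epsilon):=kn^2A+SA\left(\sqrt n+n\xi+\frac{n\xi^2}{\epsilon^2}\right).$$

## 5 Lower Bound Analysis

In this section, $c_0>0$ is a small absolute constant. We assume that there are $C\ge2$ clusters, $S=Cn$, and
$$n\ge1/c_0,\qquad A\ge3,\qquad H\ge3\log_2S+3,\qquad 0<\rho\le1,\qquad 0\le\xi\le\epsilon\le c_0 .$$

### 5.1 Unknown Classes

An oracle returns only policies. However, by offering it a choice between one state-action pair and an exit with a known reward, we can read off the law of that pair to accuracy $O(\epsilon)$. A successful learner must therefore notice if any one pair departs from the pattern of its class. This forces it to test most pairs separately.

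**Theorem 1.** *Let $2\le k\le C$. Suppose a learner succeeds with probability at least $9/10$ on every hierarchy with $k$ classes and tolerance $\xi$. Then on some such hierarchy its expected query complexity is*
$$\Omega\left(\frac1{\rho\epsilon^2}\left[kn^2A+SA\left(\sqrt n+\frac{n}{\log n}\Big(\xi+\frac{\xi^2}{\epsilon^2}\Big)\right)\right]\right).$$
*This holds even if the learner is given the clusters, with a numbering of their states under which all equivalences are identity maps.*

### 5.2 Unknown Bijections

The proof of Theorem 1 hides one exceptional cluster. It is natural to ask whether promising that every class is large would remove the difficulty. It would not, because an unknown bijection can hide an unusual pair inside every copy.

**Theorem 2.** *There is a cluster $Z^\star$ with the following property. Suppose the learner knows $Z^\star$ and the partition into clusters, and is promised that every cluster is $0$-equivalent to $Z^\star$. Success with probability $9/10$ still requires $\Omega(S\sqrt n/(\rho\epsilon^2))$ expected queries in the worst case. If equivalences may also permute the action set, it requires $\Omega(SA\sqrt n/(\rho\epsilon^2))$.*

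Both theorems are proved in Appendix A.

## 6 Upper Bound Analysis

### 6.1 Algorithm Outline

An *alignment* is a guess at the clusters, classes and bijections. It determines which pairs should share data, and so predicts every transition law. There are $\exp(\tilde O(SA))$ alignments. We cannot afford to test a single pair reliably against all of them. We can afford to estimate, for all alignments at once, the *fraction* of pairs that they predict correctly.

The algorithm therefore keeps a set of active pairs and halves it in each round. A round has three phases.

**Phase I: Pooling.** We sample every active pair and form each alignment's pooled predictions. We then clip each prediction, coordinate by coordinate, to a confidence interval built from the pair's own samples. Clipping converts the $\ell_1$ error $\xi$ into a $\chi^2$-type error, which a test with $O(\sqrt n)$ samples can tolerate.

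**Phase II: Selection.** Using fresh samples, we choose the alignment whose predictions fail the fewest tests.

**Phase III: Verification.** Using fresh samples again, we test the chosen alignment on each pair. Pairs that pass keep their predictions and become inactive.

Different rounds may choose different alignments, and none of them needs to be the true one. This is why no separation between classes is required. To handle pairs that are hard to reach, we repeat the procedure at several accuracies, using coarser accuracy for rarer pairs.

### 6.2 Meta-Training Guarantee

**Theorem 3.** *Let $0\le\xi\le\epsilon\le1$ and $\nu\in(0,1)$. On every hierarchy with $k\ge1$ classes and tolerance $\xi$, the algorithm of Appendix B outputs an $\epsilon$-oracle with probability at least $1-\nu$. It interacts only with $\mathcal M_1$, and its query complexity is*
$$\tilde O\left(\frac{\Lambda(\epsilon)}{\rho\epsilon^2}\right)\mathrm{poly}(H).$$
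*The horizon factor is at most $H^6$ when $\xi=0$ and at most $H^9$ in general. The same bound holds if equivalences may rename actions, even differently at each state.*

Theorems 1 and 3 match for every $k\ge2$. The following table omits logarithmic and horizon factors. The upper bounds in its first and last rows are derived in Section B.4, and the last lower bound is Theorem 1 with $k=C$.

| Equivalences | Query complexity, multiplied by $\rho\epsilon^2$ |
|---|---|
| Exact and given | $O(kn^2A+\epsilon SA)$ |
| Exact and unknown | $\Theta(kn^2A+SA\sqrt n)$ |
| Tolerance $\xi\le\epsilon$, unknown | $\Theta(kn^2A+SA(\sqrt n+n\xi+n\xi^2/\epsilon^2))$ |
| None | $\Theta(SAn)$ |

**When do equivalences help?** The full saving of $\sqrt n$ is available when $C\ge k\sqrt n$ and $\xi\le\min(n^{-1/2},\epsilon n^{-1/4})$. Further copies do not increase it. The lower bounds use the requirement in Definition 2 that the oracle be correct for all rewards simultaneously. For polynomially many rewards fixed in advance, the dependence on $SA$ is already linear without any equivalences (Zhang, Ma and Singla, 2020).

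## 7 Conclusion

Unknown cluster equivalences reduce the cost of a hierarchy oracle from learning every transition law to testing every transition law, and no further. Three questions remain open. The first is whether a polynomial-time algorithm attains this rate. The second is the optimal dependence on $H$. The third is the dependence on $A$ for a single class with fixed action names, where the $\sqrt n$ terms in Theorems 2 and 3 differ by a factor of $A$.

## A Lower Bound Proofs

### A.1 A Family of Hard Instances

**State space.** Let $\ell$ be the largest integer with $\ell2^\ell\le n/4$, and let $d=\lfloor n/4\rfloor$. Each cluster $Z_c$, for $c\in\mathbb Z_C$, contains:

- an entrance $x_c$;
- a copy of the *walk states* $W=\{0,1\}^{\mathbb Z_\ell}\times\mathbb Z_\ell$, where $|W|>n/16$;
- $2d$ *outcome states* $y_{j,\pm}$, for $j\in[d]$;
- enough *sinks* to bring the total to $n$.

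The initial state is $x_0$.

**Interior dynamics.** The actions are $0,\dots,A-1$. At an entrance, every action $a\ge2$ leads to a uniformly random walk state. At a walk state $(v,j)$, action $0$ leads to $(v,j+1)$ and action $1$ flips the bit $v_j$. The other pairs at walk states are *probes*. A probe $i$ has a law $p_i$ on the outcome states of its cluster, and these laws are the only unknowns. From outcomes and sinks, every action leads to a fixed sink of the cluster.

Any walk state can be reached from any other in at most $3\ell$ moves. The translations $(v,j)\mapsto(v+v',j)$ and the simultaneous cyclic shift of $v$ and $j$ commute with both moves. These maps generate a group that acts transitively on $W$.

**Exits.** There are two tasks, both with zero reward. In task $t$, the exit $(x_c,a)$, for $a\in\{0,1\}$, leads to $x_{2c+((a+t)\bmod2)}$. The exits of $Z_0$ do so only with probability $\rho$, and otherwise return to $x_0$. Every exit thus differs between the tasks. Following the binary expansion of $c$ reaches $x_c$ in at most $\log_2C+1$ steps with probability at least $\rho$, so entrances are $\rho$-significant.

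**Cost of a sample.** After playing a probe, the learner must reset before it can play another. Each probe played outside $Z_0$ therefore needs its own departure from $Z_0$. A timestep produces such a departure with conditional probability at most $\rho$. Hence
$$\mathbb E[\text{queries}]\ge\rho^{-1}\,\mathbb E[\text{probes played outside }Z_0].\tag{1}$$

**Perturbed laws.** Let $u$ be uniform on the $2d$ outcomes, and put $\gamma=80\epsilon\le1/2$. For $z\in\{\pm1\}^d$, define
$$p^z(y_{j,\pm})=\frac{1\pm\gamma z_j}{2d}.$$
Then $\|p^z-u\|_1=\gamma$.

### A.2 From Oracles to Tests

**Lemma 1.** *If one map is an $\epsilon$-oracle for two instances $(p_i)$ and $(p_i')$, then $\|p_i-p_i'\|_1\le32\epsilon$ for every probe $i$.*

*Proof.* Fix $i$, and let $x$ be the entrance of its cluster. Put
$$B=\{y:p_i(y)>p_i'(y)\},\qquad\Delta=p_i(B)-p_i'(B),\qquad\theta=\tfrac12\big(p_i(B)+p_i'(B)\big).$$
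Consider the input with entrance $x$ and horizon $H$ whose reward is $1/2$ at $i$, $1/4$ at the states of $B$, $1/2+\theta/4$ at the exit $(x,0)$, and zero elsewhere.

A trajectory contains at most one exit or probe. Playing $i$ earns at most $1/2+p_i(B)/4$ in expectation, and this is attainable because $H\ge3\ell+3$. Any other probe earns at most $1/4$.

Let $g$ be the probability that the returned policy begins with $(x,0)$. Its suboptimality is at least $g\Delta/8$ in the first instance and at least $(1-g)\Delta/8$ in the second. Thus $\Delta\le16\epsilon$. Finally, $\|p_i-p_i'\|_1=2\Delta$. ∎

By choosing any instance for which its output is an $\epsilon$-oracle, a successful learner estimates every $p_i$ to within $32\epsilon$.

For a real $m>0$, call two priors $\mu_0,\mu_1$ on outcome laws *$m$-confusable* if:

- their supports are more than $64\epsilon$ apart in $\ell_1$; and
- the two mixture laws of $\lfloor m\rfloor$ samples are within total variation distance $1/10$.

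**Lemma 2.** *Let $\mu_0,\mu_1$ be $m$-confusable, and let $G$ be a set of $R\ge8$ probes. Choose $I\in G$ uniformly. Draw $p_I$ from $\mu_1$ and the other laws in $G$ from $\mu_0$, independently. Draw the laws outside $G$ independently of all these choices. A learner that succeeds with probability at least $9/10$ plays probes in $G$ at least $Rm/16$ times in expectation.*

*Proof.* Let $\hat I$ be the first probe in $G$, if any, whose estimate is within $32\epsilon$ of the support of $\mu_1$. On success, $\hat I=I$.

Abort the learner if it asks for more than $Rm/8$ samples from $G$. Let $\mathcal L$ contain the probes of $G$ sampled more than $m$ times, together with $\hat I$ if the learner finishes. Then $|\mathcal L|\le R/8+1\le R/4$.

Consider a second experiment in which $p_I$ is also drawn from $\mu_0$. There $I$ is independent of $\mathcal L$, so $I\in\mathcal L$ with probability at most $1/4$.

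The event $I\in\mathcal L$ depends on the samples of $I$ only through the first $\lfloor m\rfloor$ of them, since taking one more already puts $I$ in $\mathcal L$. Given $I$, all other randomness is independent of these samples and has the same law in both experiments. Hence $\Pr(I\in\mathcal L)\le1/4+1/10$ in the original experiment.

Success without an abort implies $I\in\mathcal L$. The probability of an abort is therefore at least $9/10-7/20>1/2$, which proves the claim. ∎

### A.3 Proving the Hardness Results

We use the following published lower bound.

**Theorem 4 (Canonne et al., 2022, Theorem 1.1 and Section 3).** *There is an absolute constant $c_1\in(0,1)$ with the following property. Let $u$ be uniform on $n'\ge1/c_1$ points, let $0<\epsilon_2\le c_1$, and let $0\le\epsilon_1\le c_1\epsilon_2$. Distinguishing $\|p-u\|_1\le\epsilon_1$ from $\|p-u\|_1\ge\epsilon_2$ with probability $4/5$ requires*
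$$\Omega\left(\frac{\sqrt{n'}}{\epsilon_2^2}+\frac{n'}{\log n'}\Big(\frac{\epsilon_1}{\epsilon_2^2}+\frac{\epsilon_1^2}{\epsilon_2^4}\Big)\right)\text{ samples.}$$

*Proof of Theorem 1.* It suffices to prove the two terms separately.

**The testing term.** Apply Theorem 4 with $n'=2d$, $\epsilon_1=c_1\xi/2$ and $\epsilon_2=\gamma$. Let $m$ be a small constant multiple of the resulting bound.

Consider the convex hull of the laws $p^{\otimes\lfloor m\rfloor}$ over close $p$, and the corresponding hull over far $p$. Both are compact. Suppose their total variation distance exceeded $1/10$. The minimax theorem would then give a $[0,1]$-valued statistic whose mean under every far law exceeds its mean under every close law by $1/10$. Averaging this statistic over a constant number of batches would contradict Theorem 4. Since $\epsilon_2-\epsilon_1>64\epsilon$, there are thus $m$-confusable priors $\mu_0$ on close laws and $\mu_1$ on far laws.

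Apply Lemma 2 to the set $G$ of all probes outside $Z_0$, and draw the laws in $Z_0$ from $\mu_0$. The clusters that do not contain $I$ are pairwise $\xi$-equivalent under identity maps, so two classes suffice. We have $|G|=(C-1)|W|(A-2)=\Omega(SA)$. By (1), the learner makes $\Omega(SAm/\rho)$ queries in expectation.

**The learning term.** Give each of the $R=(k-1)|W|(A-2)$ probes in $Z_1,\dots,Z_{k-1}$ a law $p^{z_i}$, with independent uniform sign vectors $z_i$. Give all other probes the law $u$. There are at most $k$ classes.

If $z$ and $z'$ differ in a fraction $f$ of their coordinates, then $\|p^z-p^{z'}\|_1=2\gamma f$. Decode the oracle by choosing signs for which it is valid. By Lemma 1, on success at most a fifth of the signs are wrong. A uniformly chosen sign is therefore wrong with probability at most $3/10$.

We now follow Assouad's argument. Consider the transcript laws under two instances that differ in one sign. Their total variation distance, averaged over the instance and the sign, is at least $2/5$. By Pinsker's and Jensen's inequalities, their average KL divergence is at least $8/25$.

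Each sample from the affected probe contributes
$$\frac\gamma d\log\frac{1+\gamma}{1-\gamma}\le\frac{3\gamma^2}d$$
to this divergence, and other observations contribute nothing. If $N$ counts all samples from the $R$ probes, we obtain $(\mathbb EN/R)(3\gamma^2/d)\ge8/25$. Thus $\mathbb EN=\Omega(kn^2A/\epsilon^2)$, and (1) completes the proof. ∎

*Proof of Theorem 2.* Let $\mu_0$ be the point mass at $u$, let $\mu_1$ be the law of $p^z$ for uniform $z$, and set $m=\sqrt d/(4\gamma^2)$. The $\chi^2$ divergence between the two sample mixtures satisfies
$$1+\chi^2=\mathbb E_{z,z'}\left(1+\frac{\gamma^2\langle z,z'\rangle}d\right)^{\lfloor m\rfloor}\le\exp\left(\frac{m^2\gamma^4}{2d}\right)=e^{1/32}.$$
Their total variation distance is at most $\frac12\sqrt{\chi^2}<1/10$, so the priors are $m$-confusable.

Independently in each cluster, choose a uniform walk state $w$ and draw the law of $(w,2)$ from $\mu_1$. Give all other probes the law $u$. The group acting on $W$ can move $w$ to a fixed walk state, and swapping outcomes within pairs can turn $z$ into the all-ones vector. Neither operation changes any other transition. Every cluster is therefore $0$-equivalent to one fixed $Z^\star$.

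Apply Lemma 2 in each of $Z_1,\dots,Z_{C-1}$, with $G=W\times\{2\}$. Summing over these clusters and using (1) gives the first claim. For the second, choose the unusual probe uniformly among all $|W|(A-2)$ probes of the cluster, and let $G$ be this larger set. A permutation of the actions $a\ge2$ restores equivalence to $Z^\star$. ∎

## B Upper Bound Proofs

Throughout, $c$ is a sufficiently large absolute constant, and $\iota$ is a sufficiently large constant multiple of $\log(2SAH/(\rho\epsilon\nu))$. We may assume $k,n\le S$. The analysis uses polynomially many events, each failing with probability $O(e^{-\iota})$. They hold simultaneously with probability at least $1-\nu$, and we work on their intersection.

For a set $U$ of pairs, let $\mathrm{reach}(U)$ be the largest probability, over all history-dependent policies, of playing a pair of $U$ in the first $2H$ steps of $\mathcal M_1$.

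### B.1 Algorithm

The algorithm uses two subroutines, which are constructed in Section B.5.

**Lemma 3 (Collection).** *Given integer demands $b_i\ge0$ with sum $B$, and $\eta\in(0,1]$, there is a procedure that runs $\tilde O((B+H^3SA)/\eta)$ episodes of length $2H$. With high probability, the set $U$ of pairs $i$ that it plays fewer than $b_i$ times satisfies $\mathrm{reach}(U)\le\eta$.*

For a distribution $p$ and a nonnegative vector $q$, each supported on at most $n$ states, define
$$D(p,q):=\sum_y\frac{(p(y)-q(y))^2}{q(y)+1/n}.$$

**Lemma 4 (Testing).** *Let $\delta\in(0,1]$. If $\|p-q\|_1>\delta$, then $D(p,q)\ge\delta^2/4$. There is a test that takes $q$ and $O(\sqrt n/\delta^2)$ samples from $p$. It rejects with probability at most $0.01$ if $D(p,q)\le\delta^2/8$, and with probability at least $0.99$ if $D(p,q)\ge\delta^2/4$.*

**Alignments.** Let $J=knA$. An alignment $\phi$ gives each interior pair a *type* in $[J]$. It also gives each state a *block* in $[S]$ and a *position* in $[n]$, with distinct positions within each block. The set $\Phi$ of alignments satisfies
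$$\log|\Phi|\le SA\log J+S\log(Sn).$$

Choose one representative cluster in each class, and map each cluster to its representative. This defines the *true alignment* $\phi^\star$. Its blocks are the clusters, and its positions and types are read from the representatives. We use only the following property:

$(\star)$ Under $\phi^\star$, every interior pair leads into its own block. Any two pairs of the same type have laws within $2\xi$ in $\ell_1$, when viewed as distributions on positions.

This property also holds when equivalences rename actions.

**Estimation at one accuracy.** The procedure $\mathrm{Estimate}(\delta,\eta)$ starts with all interior pairs active and with $U=\emptyset$. It runs for at most $L=\lfloor\log_2SA\rfloor+1$ rounds, stopping if no pair is active. Let $R$ be the number of active pairs at the start of a round.

Each phase calls Lemma 3 afresh, with parameter $\eta/(3L)$ and the same demand for every active pair. It retains the earliest samples of each pair, up to the demand. Pairs whose demand is not met become inactive and join $U$.

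*Phase I.* Set
$$N=\left\lceil\frac{cn\iota}{\delta^2}\right\rceil,\qquad b=\left\lceil\frac{32JN}R+cn\iota\Big(\frac\xi{\delta^2}+\frac{\xi^2}{\delta^4}\Big)\right\rceil,\qquad\sigma=3\sqrt{\iota/b}.$$
Demand $b$ samples per active pair. For each pair $i$ that remains active, let $f_i$ be its empirical law.

For each alignment $\phi$, consider the first $N$ retained transitions, in time order, from pairs of the same type as $i$. For a state $y$ in the block of $i$, let $\bar q_i^\phi(y)$ be the fraction of these transitions that land at the position of $y$. If there are fewer than $N$ such transitions, use zero. Let $q_i^\phi(y)$ be the projection of $\bar q_i^\phi(y)$ onto the interval
$$\mathcal I_{i,y}=\big\{v\ge0:\ |\sqrt v-\sqrt{f_i(y)}|\le\sigma\big\}.$$
Set $q_i^\phi=0$ outside the block.

*Phase II.* Demand enough samples per pair for $g=\lceil c(R+\log|\Phi|+\iota)/R\rceil$ independent runs of the test. Let $\hat\tau_i(\phi)$ be the fraction of these runs that reject $q_i^\phi$. The same samples are used for all $\phi$. Choose $\hat\phi$ to minimize the sum of $\hat\tau_i(\phi)$ over the pairs that remain active.

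*Phase III.* Demand enough samples per pair for $\lceil c\iota\rceil$ runs of the test. If the demand of $i$ is met and a majority of its runs accept $q_i^{\hat\phi}$, *retire* $i$. This makes $i$ inactive and records a probability vector $\hat p_i$ nearest to $q_i^{\hat\phi}$ in $\ell_1$.

**Proposition 1.** *With high probability, $\mathrm{Estimate}(\delta,\eta)$ ends with $\mathrm{reach}(U)\le\eta$ and with $\|\hat p_i-p_i\|_1\le2\delta$ for every interior pair $i\notin U$. It uses*
$$\tilde O\left(\frac{\Lambda(\delta)/\delta^2+H^3SA}\eta\right)\text{ episodes.}$$

We prove this by analyzing the phases in order.

### B.2 Phase I Analysis

**Lemma 5.** *If $i$ is active after Phase I and its true type has at least $N$ retained transitions, then $D(p_i,q_i^{\phi^\star})\le\delta^2/8$. This condition holds for all but at most $R/32$ of the active pairs.*

*Proof.* A type with fewer than $N$ retained transitions contains fewer than $N/b\le R/(32J)$ pairs whose demand was met. This proves the second claim.

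For the first claim, write $p$, $\bar q$ and $q$ for $p_i$, $\bar q_i^{\phi^\star}$ and $q_i^{\phi^\star}$. Let $\bar p$ be the average of the laws that generated the $N$ pooled transitions, transported by position to the block of $i$. Property $(\star)$ gives $\|\bar p-p\|_1\le2\xi$.

Whether a transition is among the first $N$ retained for its true type is known before its next state is drawn. So is whether it is among the first $b$ for its pair. Lemma 7 therefore gives, for each $y$ in the block,
$$\big|\sqrt{\bar q(y)}-\sqrt{\bar p(y)}\big|\le\sigma_0:=3\sqrt{\iota/N},\qquad p(y)\in\mathcal I_{i,y}.$$

Fix $y$ and drop it from the notation. Let $\tilde p$ be the projection of $\bar p$ onto $\mathcal I_{i,y}$, and put $w=q+1/n$. We will use the fact that
$$|\sqrt v-\sqrt q|\le t\implies|v-q|\le t(2\sqrt q+t).\tag{2}$$

Projection does not increase the distance between square roots, so $|\sqrt{\tilde p}-\sqrt q|\le\sigma_0$. By (2) and $\sigma_0^2\le4/n$,
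$$(\tilde p-q)^2\le\sigma_0^2(8q+2\sigma_0^2)\le8\sigma_0^2w.$$

Next, $p$, $\tilde p$ and $q$ all lie in $\mathcal I_{i,y}$. Applying (2) to $p$ and to $\tilde p$ with $t=2\sigma$, and using $2\sqrt q\le w\sqrt n$, gives
$$|p-\tilde p|\le8\sigma\sqrt q+8\sigma^2\le(4\sigma\sqrt n+8\sigma^2n)\,w.$$
Since $p$ lies in the interval, we also have $|p-\tilde p|\le|p-\bar p|$. Multiplying these two bounds controls $(p-\tilde p)^2/w$. Summing over $y$,
$$D(p,q)\le2\sum_y\frac{(\tilde p-q)^2}w+2\sum_y\frac{(p-\tilde p)^2}w\le16n\sigma_0^2+16\xi\sigma\sqrt n+32\xi\sigma^2n.$$
By the choice of $N$ and $b$, the right side is at most $(432/c+48/\sqrt c)\,\delta^2\le\delta^2/8$. ∎

### B.3 Phase II and III Analysis

**Lemma 6.** *At most $R/2$ pairs are active at the end of the round. Every retired pair satisfies $\|\hat p_i-p_i\|_1\le2\delta$.*

*Proof.* Condition on Phase I, which fixes all predictions. Let $\mathcal R_1$ and $\mathcal R_2$ be the active sets after Phases I and II. Let $\tau_i(\phi)$ be the probability that one run of the test on samples from $p_i$ rejects $q_i^\phi$. By Lemmas 4 and 5,
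$$\sum_{i\in\mathcal R_1}\tau_i(\phi^\star)\le\frac R{32}+\frac R{100}.$$

Draw the Phase II samples of every $i\in\mathcal R_1$ in advance, and reveal them as $i$ is played. This defines $\hat\tau_i(\phi)$ even when the demand of $i$ is not met. For a fixed $\phi$ and a fixed $\mathcal R'\subseteq\mathcal R_1$, Hoeffding's inequality gives
$$\Pr\left(\Big|\sum_{i\in\mathcal R'}\big(\hat\tau_i(\phi)-\tau_i(\phi)\big)\Big|>\frac R{32}\right)\le2e^{-Rg/512}.$$
The choice of $g$ permits a union bound over all of the at most $2^R|\Phi|$ choices. The deviation bound therefore applies to $\mathcal R_2$ and $\hat\phi$, although both depend on the samples. Since $\hat\phi$ is an empirical minimizer,
$$\sum_{i\in\mathcal R_2}\tau_i(\hat\phi)\le\sum_{i\in\mathcal R_2}\tau_i(\phi^\star)+\frac R{16}\le\frac R8 .$$
So at most $R/2$ pairs in $\mathcal R_2$ have $\tau_i(\hat\phi)>1/4$.

Now condition on Phase II, and draw the Phase III samples in advance. By Hoeffding's inequality, every pair with $\tau_i(\hat\phi)\le1/4$ is either retired or moved to $U$, and no pair with $\tau_i(\hat\phi)\ge0.99$ is retired. By Lemma 4, a retired pair has $\|q_i^{\hat\phi}-p_i\|_1\le\delta$. Passing to a nearest probability vector at most doubles this error. ∎

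*Proof of Proposition 1.* By Lemma 6, no pair is active after $L$ rounds, and all recorded estimates are accurate. The set $U$ is a union of at most $3L$ sets, each with reach at most $\eta/(3L)$.

The total demand in Phase I is
$$Rb=\tilde O\left(SA+\frac{Jn}{\delta^2}+SAn\Big(\frac\xi{\delta^2}+\frac{\xi^2}{\delta^4}\Big)\right).$$
Phases II and III demand samples for $\tilde O(R+\log|\Phi|)=\tilde O(SA)$ runs of the test, which amounts to $\tilde O(SA\sqrt n/\delta^2)$ samples. Lemma 3 now gives the number of episodes. ∎

### B.4 Implementing the Hierarchy Oracle

*Proof of Theorem 3.* Let $j^*=\lceil\log_2(8H^2/\epsilon)\rceil$. For $j=0,\dots,j^*$, run $\mathrm{Estimate}(\delta_j,\eta_j)$ with
$$\delta_j=2^{-j},\qquad\eta_j=\frac{\rho\epsilon}{16H^2(j^*+1)\delta_j}\le1,$$
and let $U_j$ be the set that it returns. For each interior pair, keep the estimate from the largest $j$ at which the pair was retired. If there is none, use an arbitrary distribution. By Proposition 1,
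$$\|\hat p_i-p_i\|_1\le2\delta_{j^*}+\sum_{j=0}^{j^*}4\delta_j\mathbf 1\{i\in U_j\}.\tag{3}$$
Indeed, a pair last retired at level $j<j^*$ belongs to $U_{j+1}$, and a pair that is never retired belongs to $U_0$.

The oracle answers each input by value iteration with the estimates $\hat p_i$. Fix any input, with entrance $x$, and any policy $\pi$. In $\mathcal M_1$ we can first reach $x$ with probability at least $\rho$, and then follow $\pi$ until it exits or its horizon ends. This takes at most $2H$ steps. Hence, in the true MDP of the input, $\pi$ plays a pair of $U_j$ with probability at most $\eta_j/\rho$.

The simulation lemma, with expectations under the true dynamics, and (3) give
$$|\hat V^\pi(x)-V^\pi(x)|\le H^2\Big(2\delta_{j^*}+\sum_j\frac{4\delta_j\eta_j}\rho\Big)\le\frac\epsilon2 .$$
This holds for all inputs and policies at once, so we have an $\epsilon$-oracle.

Each episode has $2H$ steps. Summing the bound of Proposition 1 over $j$ gives
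$$\tilde O\left(\frac{H^5\Lambda(\delta_{j^*})}{\rho\epsilon^2}+\frac{H^6SA}{\rho\epsilon}\right)$$
queries. Finally, $\Lambda(\delta_{j^*})=O(H^4\Lambda(\epsilon))$, and $\Lambda(\delta_{j^*})=\Lambda(\epsilon)$ when $\xi=0$. ∎

**The two baselines.** Without equivalences, give every pair its own type. Then $(\star)$ holds with $J=SA$ and $\xi=0$, and the same proof gives $\tilde O(SAn/(\rho\epsilon^2))\,\mathrm{poly}(H)$.

If exact equivalences are given, run only Phase I, using $\phi^\star$. Retire each active pair whose type has at least $N$ retained transitions. Lemmas 4 and 5 give accuracy and halving. The demand per round is $\tilde O(SA+kn^2A/\delta^2)$, which yields the first row of the table in Section 6.2.

### B.5 Technical Lemmas

**Lemma 7.** *Let $X$ be the sum of a finite adapted sequence with values in $[0,1]$, and let $\mu$ be the sum of its conditional means. For fixed $\lambda\in(0,1]$, with probability at least $1-2e^{-\iota}$,*
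$$|X-\mu|\le\lambda\mu+\iota/\lambda.$$
*If $\mu\le N$ always, then $|\sqrt X-\sqrt\mu|\le3\sqrt\iota$ with probability at least $1-O(\log2N)\,e^{-\iota}$.*

*Proof.* Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\mathbb E\exp(\pm\lambda(X-\mu)-\lambda^2\mu)\le1$. Markov's inequality gives the first claim.

For the second, take a union bound over the powers of two $\lambda\in[1/(2\sqrt N),1]$. If $\mu\le\iota$, the choice $\lambda=1$ gives $|X-\mu|\le2\iota$. Otherwise, choose $\lambda\in[\frac12\sqrt{\iota/\mu},\sqrt{\iota/\mu}]$ to get $|X-\mu|\le3\sqrt{\mu\iota}$. Either bound implies the claim. ∎

*Proof of Lemma 3.* Write $\bar H=2H$, and let $E\ge2$ be the number of episodes. For every step $h<\bar H$ and pair $i$, maintain a number $Q_h(i)$, initially $1$.

At the start of episode $e$, let $U^e$ be the set of pairs whose demand is unmet. Give $i$ the score $1$ at step $h$ if $i\in U^e$, and the score $Q_h(i)$ otherwise. Let $V_h^e(s)$ be the largest score at $s$, with $V_{\bar H}^e=0$. Play greedily with respect to the scores.

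Divide the visits to each $(h,i)$ into consecutive stages of lengths $l_1=\bar H$ and $l_{j+1}=\lfloor(1+1/\bar H)l_j\rfloor$. There are $O(\bar H\log E)$ stages. After an episode that completes stage $j$, update
$$Q_h(i)\leftarrow\min\left\{Q_h(i),\ \frac1{l_j}\Big[\Big(1+\frac2{\bar H}\Big)\sum_{e\in\text{stage }j}V_{h+1}^e(s_{h+1}^e)+2\bar H\iota\Big]\right\}.$$
All scores lie in $[0,1]$ and are nonincreasing in $e$.

**The final scores bound the reach.** Let $P_iV$ denote the mean of $V$ at the next state from $i$ in $\mathcal M_1$. Apply Lemma 7 to each stage with $\lambda=1/\bar H$. It shows that the bracket in the update is at least
$$\sum_{e\in\text{stage }j}P_iV_{h+1}^e\ge l_j\,P_iV_{h+1}^{E+1}.$$
The final values thus satisfy $Q_h(i)\ge P_iV_{h+1}^{E+1}$ for all $h$ and $i$. Backward induction gives $\mathrm{reach}(U^{E+1})\le V_0^{E+1}(s_0)$.

**The final scores are small.** Let $Y_h=\sum_{e\le E}V_h^e(s_h^e)$. Let $B_h$ count the episodes $e$ that play a pair of $U^e$ at step $h$. Pair $i$ is played at most $b_i+\bar H$ times during episodes that start with its demand unmet, so $\sum_hB_h\le B+\bar HSA$.

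Visits in first stages contribute at most $\bar HSA$ to $Y_h$. A visit in stage $j+1$ to a pair outside $U^e$ contributes at most the value computed from stage $j$. Since $l_{j+1}/l_j\le1+1/\bar H$,
$$Y_h\le B_h+O(SA\bar H^2\iota\log E)+\Big(1+\frac1{\bar H}\Big)\Big(1+\frac2{\bar H}\Big)Y_{h+1}.$$
Unrolling this recursion gives $Y_0=O(B+SA\bar H^3\iota\log E)$. By monotonicity, $V_0^{E+1}(s_0)\le Y_0/E$. This is at most $\eta$ for some $E=\tilde O((B+H^3SA)/\eta)$. ∎

*Proof of Lemma 4.* Write $D=D(p,q)$, $w=q+1/n$ and $x=\|p-q\|_1$. The union of the two supports has at most $2n$ states. Cauchy–Schwarz on this union gives
$$x^2\le D(\|q\|_1+2)\le D(3+x).$$
Hence $x>\delta$ implies $D\ge\delta^2/4$.

Let $f$ and $f'$ be the empirical laws of two independent batches of $m=\lceil c\sqrt n/\delta^2\rceil$ samples. The test rejects if
$$X:=\sum_y\frac{(f(y)-q(y))(f'(y)-q(y))}{w(y)}>\frac{3\delta^2}{16}.$$
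The vectors $(f-q)/\sqrt w$ and $(f'-q)/\sqrt w$ are independent. They have a common mean $v$ with $\|v\|_2^2=D$, and a common covariance $\Sigma\preceq\mathrm{diag}(p/w)/m$. Put $\kappa^2=\mathrm{tr}\,\Sigma^2$. Then
$$\mathbb EX=D,\qquad\mathrm{Var}\,X=2v^\top\Sigma v+\kappa^2\le2D\kappa+\kappa^2.$$

On the support of $p$, we have $p/w\le1+|p-q|/w$ and $1/w\le n$. Therefore
$$\kappa^2\le\frac1{m^2}\sum_y\frac{p(y)^2}{w(y)^2}\le\frac{2n(1+D)}{m^2},\qquad\text{and so}\qquad\kappa\le\frac2c\max(D,\delta^2).$$
In both cases of the lemma, $D$ is at distance at least $\max(D,\delta^2)/16$ from the threshold. For large $c$, Chebyshev's inequality bounds the error probability by $0.01$. ∎
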